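# A PRIMAL PROOF OF MANGASARIAN'S CHARACTERIZATION OF LINEAR COMPLEMENTARITY PROBLEMS SOLVABLE AS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of Mangasarian's theorem on solving the linear complementarity problem $x\ge 0$, $Mx+q\ge 0$, $x^T(Mx+q)=0$ by one linear program. Suppose that $MZ_1=Z_2+qc^T$ and $r^TZ_1+s^TZ_2>0$, where $c,r,s$ are nonnegative vectors and $Z_1,Z_2$ have nonpositive off-diagonal entries. The theorem says that every minimizer of $(r^T+s^TM)x$ over the feasible set is then complementary, and that such $c,r,s,Z_1,Z_2$ exist whenever the problem has a nondegenerate vertex solution. We prove the first assertion by a single descent step and the second by an explicit formula. Neither linear programming duality nor a theorem of the alternative is used.

---

Mangasarian [6, Theorem 2] gave conditions on $M\in R^{n\times n}$ and $q,r,s\in R^n$ under which the linear complementarity problem

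$$\text{LCP}\qquad x\ge 0,\quad Mx+q\ge 0,\quad x^T(Mx+q)=0 \tag{1}$$

is solved by every solution of the linear program

$$\text{LP}\qquad \underset{x}{\text{Minimize}}\ (r^T+s^TM)x\quad\text{subject to}\quad x\ge 0,\quad Mx+q\ge 0. \tag{2}$$

He also showed that the conditions can be met when the LCP has a nondegenerate vertex solution. Both parts of his proof pass through the dual of (2). A splitting of $Z_1$ and $Z_2$, followed by Motzkin's theorem of the alternative, turns the conditions into a statement about dual feasible points. Strong duality and a criterion from [5] then give the first part. Uniqueness of the dual solution at a nondegenerate vertex gives the converse, without exhibiting the matrices.

The proof below dispenses with all of these steps. Theorem 1 uses one column of $Z_1$ to move away from a feasible point that is not complementary. Theorem 2 is Mangasarian's theorem in full. Its first part is immediate from Theorem 1, and for its converse we write the matrices down. The same two computations also prove his further characterization [6, Theorem 3], which is Theorem 3 here.

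Both computations build on earlier ideas. The descent step adapts the classical argument that, when $M$ has nonpositive off-diagonal entries, the least feasible point is complementary because an offending coordinate could otherwise be lowered (see [3]). Cottle and Pang [1, 2] developed least-element theories for Mangasarian's earlier conditions, and theirs is the closest approach to our first part. We use only a local step, rescaled to absorb the term $qc^T$, and so need neither a least element nor the invertibility of $Z_1$. For the special case $c=0$ of the first part, a short proof by dual bases and complementary slackness can be found in [4, Proposition 4.1]. In the converse, the choice of $r$ and $s$ is that of [6], and the matrices are perturbations of the rank-one matrices of Pang [7] used in [6, Theorem 3]. We know of no earlier appearance of this perturbation.

The notation is as follows. Vector inequalities hold componentwise, $e$ is the vector of ones and $I$ is the identity matrix. The $j$-th rows of $I$, $M$ and $B$ are written $I_j$, $M_j$ and $B_j$, whereas $Z_1$ and $Z_2$ are names of matrices. The class of real $n$-by-$n$ matrices with nonpositive off-diagonal entries is denoted by $Z$. A point is feasible if it satisfies the constraints of (2), and the LCP is feasible if such a point exists. A vertex is an extreme point of the feasible set. Throughout we write

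$$w=Mx+q,\qquad f(x)=r^Tx+s^Tw .$$

The function $f$ differs from the objective of (2) by the constant $s^Tq$, so the LP amounts to minimizing $f$. When $r,s\ge 0$, we have $f\ge 0$ on the feasible set. The only fact about linear programs that we need is that a feasible one whose objective is bounded below has a solution (see Remark 1).

We start with the descent step.

**Theorem 1** Let $c,r,s\ge 0$ and $Z_1,Z_2\in Z$ satisfy $MZ_1=Z_2+qc^T$. If $x$ solves the LP and $x_iw_i>0$ for some $i$, then

$$(r^TZ_1+s^TZ_2)_i+c_if(x)\le 0. \tag{3}$$

**Proof** Let $u$ and $v$ be the $i$-th columns of $Z_1$ and $Z_2$, so that $Mu=v+c_iq$. For $t>0$ the point

$$x'=\frac{x-tu}{1+tc_i}\qquad\text{satisfies}\qquad Mx'+q=\frac{w-tv}{1+tc_i}.$$

It is feasible for small $t$, because $x_i,w_i>0$ and $u_j,v_j\le 0$ for $j\ne i$. Therefore

$$f(x)\le f(x')=\frac{f(x)-t(r^Tu+s^Tv)}{1+tc_i},$$

which rearranges to (3). □

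We can now prove the main result.

**Theorem 2** (Mangasarian [6]) Consider the following conditions on $c,r,s\in R^n$ and $Z_1,Z_2\in R^{n\times n}$:

$$\begin{aligned}&MZ_1=Z_2+qc^T\\ &r^TZ_1+s^TZ_2>0\\ &c,r,s\ge 0,\quad Z_1,Z_2\in Z.\end{aligned}\tag{4}$$

If (4) holds and the LCP is feasible, then the LP has a solution, and all of its solutions solve the LCP. Conversely, suppose that some solution $x$ of the LCP is a vertex and is nondegenerate, meaning that $x+Mx+q>0$. Then (4) can be satisfied, and hence all solutions of the corresponding LP solve the LCP.

**Proof** (Sufficiency) The LP has a solution because it is feasible and $f\ge 0$ on the feasible set. At any solution $x$, conditions (4) make the left side of (3) positive for every $i$. By Theorem 1, $x_iw_i=0$ for every $i$.

(Necessity) Let $x$ be a nondegenerate vertex solution, so that for each $j$ exactly one of $x_j,w_j$ is zero. Define $r$, $s$ and a square matrix $B$ by

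$$\begin{aligned}r_j=1,\quad s_j=0,\quad B_j&=I_j&&\text{if } x_j=0,\\ r_j=0,\quad s_j=1,\quad B_j&=M_j&&\text{if } x_j>0.\end{aligned}\tag{5}$$

Then $f(x)=0$ and $r^T+s^TM=e^TB$. The rows of $B$ are the normals of all the constraints active at $x$. Thus $Bd=0$ makes $x\pm td$ feasible for small $t$, which forces $d=0$ because $x$ is a vertex. So $B$ is invertible. For $\varepsilon>0$ put

$$c=e,\qquad Z_1=\varepsilon B^{-1}-xe^T,\qquad Z_2=\varepsilon MB^{-1}-we^T. \tag{6}$$

The first two conditions of (4) hold, since

$$MZ_1-Z_2=(w-Mx)e^T=qe^T,$$

$$r^TZ_1+s^TZ_2=\varepsilon e^TBB^{-1}-f(x)e^T=\varepsilon e^T>0 .$$

If $x_j=0$, then row $j$ of $Z_1$ equals $\varepsilon B_jB^{-1}=\varepsilon I_j$, while row $j$ of $Z_2$ is nonpositive for small $\varepsilon$ because $w_j>0$. If $x_j>0$, then $w_j=0$ and row $j$ of $Z_2$ equals $\varepsilon B_jB^{-1}=\varepsilon I_j$, while row $j$ of $Z_1$ is nonpositive for small $\varepsilon$. Hence $Z_1,Z_2\in Z$ for all sufficiently small $\varepsilon$. □

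**Remark 1** The standard fact used to obtain a solution of the LP does not depend on duality. For completeness we recall the usual argument. With $z=(x,w)$ and $g=(r,s)\ge 0$, the LP minimizes $g^Tz$ over the nonnegative points of an affine subspace. Suppose that two distinct feasible points $z,z'$ have the same support. Since $g\ge0$, one of the vectors $d=\pm(z'-z)$ satisfies $g^Td\le 0$ and has a negative entry. Moving from $z$ along $d$ until a positive entry first vanishes shrinks the support without raising the cost. Repetition leads to a feasible point that is the only one with its support. There are finitely many such points, and the cheapest of them is optimal.

**Remark 2** Neither hypothesis of the converse can be dropped, as Examples 1 and 3 of [6] show. In the proof above, nondegeneracy ensures that exactly one constraint of each complementary pair is active, and the vertex property then makes $B$ invertible.

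**Example 1** We illustrate (6) on the data of [6, Example 2],

$$M=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\end{pmatrix}.$$

At the nondegenerate vertex solution $x=(2,0)^T$ we have $w=(0,1)^T$, $r=(0,1)^T$ and $s=(1,0)^T$. The value $\varepsilon=1$ is small enough, and it gives

$$B=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad Z_1=\begin{pmatrix}-1&-3\\0&1\end{pmatrix},\qquad Z_2=\begin{pmatrix}1&0\\0&-3\end{pmatrix}.$$

These satisfy $MZ_1=Z_2+qe^T$ and $r^TZ_1+s^TZ_2=(1,1)$.

We close with Mangasarian's characterization of all solvable LCPs, which makes no vertex or nondegeneracy assumption. Here the term $c_if(x)$ in (3) plays a part, and the matrices are Pang's, namely those of (6) with the $\varepsilon$ terms deleted.

**Theorem 3** (Mangasarian [6]) The LCP is solvable if and only if there are $c,r,s\ge 0$ and $Z_1,Z_2\in Z$ for which the LP is solvable and

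$$\begin{aligned}&\text{(a)}\quad MZ_1=Z_2+qc^T\\ &\text{(b)}\quad r^TZ_1+s^TZ_2\ge 0\\ &\text{(c)}\quad r^TZ_1+s^TZ_2+c^T>0\\ &\text{(d)}\quad r+s>0.\end{aligned}\tag{7}$$

For any such choice, all solutions of the LP solve the LCP.

**Proof** (Necessity) This part follows [6, 7]. Given a solution $x$ of the LCP, take $r,s$ from (5), and let $c=e$, $Z_1=-xe^T$ and $Z_2=-we^T$. Then $f(x)=0$, so $x$ solves the LP. Moreover $MZ_1-Z_2=qe^T$, $r^TZ_1+s^TZ_2=0$ and $r+s=e$, which give (7).

(Sufficiency) Let $x$ solve the LP and suppose that $x_iw_i>0$. By (d), $f(x)\ge r_ix_i+s_iw_i>0$. The numbers $(r^TZ_1+s^TZ_2)_i$ and $c_i$ are nonnegative and not both zero, by (b), (c) and $c\ge0$. So the left side of (3) is positive, contrary to Theorem 1. □
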